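# Acyclic Orientations and the Cost of an Unknown Order in Pearl's Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganian, Gründel and Wietheger decide satisfiability of linear causal and counterfactual formulas by trying all $n!$ causal orders and solving a double-exponential linear program for each. We study how far this can be improved. Let $G$ be any graph, and let $a(G)$ be its number of acyclic orientations. We encode arbitrary Boolean circuits with almost $\log_2 a(G)$ inputs as linear interventional formulas whose primal graph is $G$ plus isolated vertices. Unless Circuit Satisfiability admits an exponential speed-up, this excludes running time $a(G)^{1-\varepsilon}$ on every explicit sequence of graphs, with isolated vertices allowed. For fixed domains, we match this bound on graphs of growing minimum degree and on graphs of bounded degeneracy and sublinear treewidth. On these graphs we also prove the converse: a speed-up for circuits would break the bound. Counterfactual satisfiability is NP-hard with two variables over unbounded domains. Over binary domains, improving its exponent $2^n$ by a constant factor is equivalent to an exponential speed-up for Formula Satisfiability.

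## 1 Introduction

Pearl's Causal Hierarchy (PCH) [18] distinguishes statements about observations, interventions and counterfactuals. For example, $\Pr(R=1)$ may be the probability that a patient recovers, and $\Pr([T=1]\,R=1)$ the probability of recovery when a treatment is imposed. The counterfactual term $\Pr([T=1]\,R=1\wedge[T=0]\,R=0)$ is then the probability that the treatment makes the difference. Besides this *depth*, a language has a *breadth*: it may compare single terms ($\mathsf{base}$) or sums of terms ($\mathsf{lin}$). Satisfiability asks whether a set of such comparisons holds in some recursive causal model.

Ganian, Gründel and Wietheger [7] began the parameterized study of this problem. Their parameters are the number $n$ of variables, the domain size $d$, and the treewidth of the *primal graph*, which joins variables that share a term. Without interventions, bounded treewidth makes the linear fragment tractable. With interventions, it is NP-hard even when the primal graph is a matching. Their algorithm for the two deeper layers therefore ignores the graph and solves $n!$ linear programs with $d^{O(d^n)}$ variables each.

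NP-hardness does not say how much the structure of the graph can save. Nor does it say whether either factor in this running time is needed. We address both questions.

### Contributions

The *core* of a formula is its primal graph without the isolated vertices, and $O^*$ hides factors polynomial in the input size. The *Circuit Satisfiability Hypothesis* (CSH) states that there is no $\varepsilon>0$ for which satisfiability of $N$-input Boolean circuits can be decided in time $O^*(2^{(1-\varepsilon)N})$.

Our main lower bound needs no structural assumption on the graph.

> For $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ with fixed $d\ge2$, and $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{causal}}$ with fixed $d\ge3$:
>
> **(1)** For every core $G$, circuits with $\log a(G)-O(\log\log a(G))$ inputs reduce to formulas with core $G$. The reduction takes polynomial time after preprocessing $G$ (Theorem 8).
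>
> **(2)** Under CSH, no explicit sequence of cores admits time $O^*(a(G)^{1-\varepsilon})$ (Theorem 8).
>
> **(3)** Every tame class of cores admits time $O^*(a(G)^{1+o(1)})$. If $d=2$, all graphs admit time $O^*(a(G)^2)$ (Corollary 5).
>
> **(4)** If CSH fails, every tame class admits time $O^*(a(G)^{1-\varepsilon})$ for some $\varepsilon>0$ (Theorem 11).

Here *explicit* is a mild constructibility condition. *Tame* classes include complete graphs, hypercubes, planar graphs and graphs of bounded treewidth. Both notions are defined in Section 2.

Results (2) and (4) give an unconditional all-or-nothing law. An exponential improvement on one explicit sequence, such as matchings or grids, yields one on every tame class. They also show that treewidth controls the base of the exponential. For fixed $d$, primal treewidth $k$ and $h$ non-isolated variables, the problem takes time $O^*((k+1)^h)$. The base $k+1$ can be lowered if and only if CSH fails (Corollary 12).

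Our second group of results concerns the total number of variables.

> **(5)** $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ is solvable in time $O^*(n!\,d^n)$. Time $O^*(n!/2^{n^\varepsilon})$ would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, even for the $\mathsf{base}$ fragment with $d=2$ (Corollary 5 and Theorem 9).
>
> **(6)** $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{counterfact}}$ is NP-hard for $n=2$ and unbounded $d$ (Theorem 13).
>
> **(7)** For $d=2$, $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{counterfact}}$ is solvable in time $O^*(2^{(1-\varepsilon)2^n})$ for some $\varepsilon>0$ if and only if Formula Satisfiability admits an exponential speed-up (Theorem 13).

It is asked in [7] whether $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{counterfact}}$ is in XP parameterized by $n$. By (6) it is not, unless $\mathsf P=\mathsf{NP}$, whereas by (5) the interventional layer is.

### Proof Techniques

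An observed effect of $U$ on $V$ certifies that $U$ precedes $V$. A formula can therefore read the orientation that the causal order induces on $G$ and feed it to a circuit. Acyclic orientations form an irregular set of bit vectors, so we first map them linearly onto a full cube of almost the same size.

The converse must search this irregular set with an algorithm that can only search cubes. For graphs of large degrees, in-degree vectors are a sufficiently short encoding. For the remaining graphs, we impose Hamming codes on the pattern of sources. This covers the acyclic orientations by cubes with little waste, without counting or sampling them.

### Related Work

The linear fragments are NP-complete by Fagin et al. [6] and Mossé et al. [17]. The closest lower bound to ours is [7, Theorem 9], which stores one truth value in the order of each of many disjoint pairs. Our order test develops that idea. Ordering constraints have also been encoded in counterfactual events [3], and Rossetto and Antonucci [19] use linear programming to bound queries under causal orders. Kim and Gonçalves [13] exclude time $2^{o(n\log n)}$ for permutation CSPs under the Exponential Time Hypothesis (ETH). Lower bounds for every family of primal graphs go back to Grohe [10] and Marx [16] in constraint satisfaction.

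Recently announced algorithms have put ETH and its strong version in doubt (see the discussion in [12]), and we use neither. Circuit versions of these hypotheses appear in Abboud et al. [1], and Lampis [15] proves equivalences between such hypotheses and speed-ups for parameterized problems. Standard tools are credited where they are used.

## 2 Preliminaries

Logarithms are binary and algorithms are deterministic. A set $\mathbf V$ of $n$ variables ranges over $D=\{0,\dots,d-1\}$, where $d\ge2$ and $D$ is listed in the input.

**Syntax.** A *proposition* is a Boolean combination of atoms $V=v$. An *intervention* $\gamma$ is a partial assignment to $\mathbf V$, possibly empty. A *causal event* has the form $[\gamma]\,\psi$ for a proposition $\psi$. A *counterfactual event* is a Boolean combination of causal events. A *term* is the probability of an event.

A *formula* $\phi$ is a set of non-strict inequalities between terms ($\mathsf{base}$) or sums of terms ($\mathsf{lin}$). The constants $0$ and $1$ abbreviate terms for a contradiction and a tautology in one variable. The subscript of $\mathrm{SAT}$ gives the permitted events, and the superscript gives the breadth.

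**Semantics.** Let $\prec$ be a linear order on $\mathbf V$. A *deterministic model* $f$ with order $\prec$ specifies each $V$ as a function $f_V$ of its predecessors. Its *outcome* $f^\gamma\in D^{\mathbf V}$ is computed along $\prec$, using $\gamma(V)$ where this is defined and $f_V$ elsewhere. The event $[\gamma]\,\psi$ holds if $f^\gamma$ satisfies $\psi$.

A *model* is a probability distribution over deterministic models with a common order. This is equivalent to the recursive structural causal models of [7], where the hidden variables select $f$. A formula is *satisfiable* if some model satisfies all its inequalities.

**Graphs and Orientations.** We write $G_\phi$ for the primal graph. The variables of any term form a clique in it. Each linear order induces an acyclic orientation, and isolated vertices do not affect $a(G)$. Every acyclic orientation of a subgraph extends to the whole graph through a topological order. Hence branching on edges lists all acyclic orientations with polynomial delay.

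The following definitions concern graphs without isolated vertices.

- A sequence $G_1,G_2,\dots$ is *explicit* if $G_r$ is computable in time $2^{O(r)}$ and $\log a(G_r)=\Theta(r)$. Examples are $r$ disjoint copies of a fixed graph and, suitably indexed, complete graphs, grids and hypercubes.
- A class is *tame* if, as the number $h$ of vertices grows, either the minimum degree tends to infinity, or the degeneracy is bounded and the treewidth is $o(h)$.

The next estimates are known (see Goddard et al. [9]).

**Lemma 1.** *Let $G$ have $h\ge 2$ vertices, none isolated, and a component with $\nu$ vertices. Then*
$$\log a(G)\ge \nu-1,\qquad \log a(G)\ge h/2,\qquad \log a(G)\ge\sum_v\log(\deg v+1)-2h.$$

*Proof.* Add the vertices one by one. A vertex with $j$ neighbors already present can be inserted into a topological order in $j+1$ positions relative to them. It therefore multiplies the number of acyclic orientations by at least $j+1$. Growing a component along a spanning tree gives the first bound.

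For a uniformly random insertion order, $j$ is uniform on $\{0,\dots,\deg v\}$. Taking expectations gives
$$\log a(G)\ge\sum_v\frac{\log((\deg v+1)!)}{\deg v+1}.$$
The other bounds follow from $(i!)^{1/i}\ge\max\{\sqrt2,\,i/e\}$ for $i\ge2$. ∎

**Circuits.** Circuits use binary AND and OR gates and negations, and their size includes the inputs. Formula Satisfiability is the satisfiability problem for Boolean formulas over this basis. An *exponential speed-up* is an algorithm with running time $O^*(2^{(1-\varepsilon)N})$ on $N$ inputs, for some $\varepsilon>0$. A *circuit on $G$* has one input per edge of $G$, giving its direction.

We use a theorem of Williams [20]. Suppose there is a superpolynomial function $\sigma$ such that, for every $c$, satisfiability of circuits with $N$ inputs and size $N^c$ is decidable in time $O^*(2^N/\sigma(N))$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

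## 3 Satisfiability under a Fixed Orientation

This section gives the upper bounds against which our lower bounds are measured. Let $\phi$ have $\ell$ terms. Each deterministic model has a *truth vector* in $\{0,1\}^\ell$, recording which of their events hold. Let $X_\prec$ be the set of truth vectors for the order $\prec$.

We first describe models through the parts of an intervention that actually change something. This rests on Pearl's composition property [18]. An *entry* is a pair $(V,\sigma)$, where $\sigma$ is a partial assignment to predecessors of $V$. A *table* $\tau$ maps entries to $D$.

The *run* of $\tau$ under $\gamma$ starts with $\sigma=\emptyset$ and processes the variables in order. The variable $V$ receives the value $\gamma(V)$ if this is defined, and $\tau(V,\sigma)$ otherwise. If the value received differs from $\tau(V,\sigma)$, it is added to $\sigma$. An entry is *local* if $\operatorname{dom}\sigma\cup\{V\}$ is a clique of $G_\phi$.

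**Lemma 2.** *Tables and deterministic models with order $\prec$ produce the same families of outcomes. The truth of a term with variable set $K$ depends only on the restriction of $\prec$ to $K$ and on the entries with $\operatorname{dom}\sigma\cup\{V\}\subseteq K$. In particular, $X_\prec$ depends only on the induced orientation of $G_\phi$, and it is the Cartesian product of the corresponding sets for the components.*

*Proof.* In any run, $\sigma$ can be reconstructed from the values produced so far, without knowing $\gamma$. Given $\tau$, let $f_V$ perform this reconstruction on its arguments and return $\tau(V,\sigma)$. By induction, $f$ and $\tau$ have the same outcomes.

Conversely, given $f$, set $\tau(V,\sigma)=f^\sigma(V)$. We claim that the values produced so far in the run under $\gamma$ agree with both $f^\gamma$ and $f^\sigma$, for the current $\sigma$. Suppose this holds just before $V$. Then $\tau(V,\sigma)$ is $f_V$ applied to these values, so $V$ receives $f^\gamma(V)$. Either this value equals $f^\sigma(V)$, or it is added to $\sigma$, which leaves earlier variables unchanged. The claim follows.

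Only variables in $\operatorname{dom}\gamma$ can enter $\sigma$. To evaluate a term, each of its runs may therefore skip all variables outside $K$. Thus only local entries matter. These entries and the order on each clique are determined by the orientation, and different components have disjoint local entries. ∎

Next we replace the explicit linear program by an optimization oracle, as Georgakopoulos et al. [8] do for probabilistic satisfiability.

**Lemma 3.** *Whether a linear formula has a model with order $\prec$ is decidable in polynomial time, given an oracle that maximizes rational linear functions over $X_\prec$.*

*Proof.* We must decide whether $\operatorname{conv}X_\prec$ contains a point satisfying the inequalities of $\phi$. Consider rational polyhedra with a known bound on the encoding length of each defining inequality. For these, optimization yields separation and separation yields an emptiness test, both in oracle-polynomial time [11, Theorems 6.4.9 and 6.4.1]. A $0/1$ polytope in $\mathbb R^\ell$ has such a bound polynomial in $\ell$. We obtain a separation oracle for $\operatorname{conv}X_\prec$, add the inequalities of $\phi$ to it, and test emptiness. ∎

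**Theorem 4.** *Let $\phi$ be a linear formula whose primal graph has treewidth $k$, degeneracy $\kappa$, and components with at most $\nu$ vertices. Whether $\phi$ has a model inducing a given acyclic orientation is decidable in time*

*(a) $O^*(d^\nu)$ for causal formulas;*

*(b) $O^*\big(d^{O((k+1)(d+1)^\kappa)}\big)$ for causal or counterfactual formulas.*

*Proof.* Fix any order inducing the orientation. By Lemmas 2 and 3, it suffices to maximize the total weight of the true terms, for given rational weights.

(a) Treat each component separately, with variables $V_1\prec\dots\prec V_\nu$. For a prefix $v\in D^i$ and a set $S$ of terms, continue the evaluation of each term in $S$ from $v$, under that term's intervention. Let $\operatorname{opt}(v,S)$ be the maximum weight of those that come out true, over all choices of the functions on arguments extending $v$. This value is immediate if $S=\emptyset$ or $i=\nu$. Otherwise,
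$$\operatorname{opt}(v,S)=\max_{y\in D}\sum_{x\in D}\operatorname{opt}(vx,S_{y,x}).$$
Here $y$ is the choice of $f_{V_{i+1}}(v)$. The set $S_{y,x}$ contains the terms of $S$ that set $V_{i+1}$ to $x$ and, if $x=y$, those that do not intervene on $V_{i+1}$. The recurrence holds because distinct values $x$ lead to disjoint sets of arguments.

Start from the empty prefix and all terms, and memoize. Along a branch, let $F$ be the set of variables at which $x\ne y$ was taken. Then $S$ consists of exactly those terms whose intervention agrees with $v$ and is defined on all of $F$.

A fixed term belongs to this set for at most $d^i$ pairs $(v,F)$. Indeed, a variable on which it intervenes has a forced value and $2\le d$ options for membership in $F$. Any other variable has $d$ possible values and lies outside $F$. Hence at most $2\ell d^\nu$ states with $S\neq\emptyset$ arise. Tracing back gives a maximizer.

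(b) Compute a tree decomposition of width at most $2k+1$ in time $2^{O(k)}n$ [14]. Replace each bag $B$ by the local entries whose cliques lie in $B$. The bags containing a clique form a nonempty subtree. We therefore obtain a tree decomposition on the entries in which each term depends on a single bag.

A clique $Q$ contributes $d^{|Q|-1}$ entries. Charging $Q$ to its first vertex in a degeneracy order bounds the new bag size by $|B|(d+1)^\kappa$. Standard dynamic programming over assignments to bags now finds a maximizer. ∎

**Corollary 5.** *$\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ is solvable in time $O^*(n!\,d^n)$, and in time $O^*(a(G_\phi)^2)$ if $d=2$. For fixed $d$ and cores in a tame class, one orientation can be tested in time $O^*(a(G_\phi)^{o(1)})$, and satisfiability in time $O^*(a(G_\phi)^{1+o(1)})$.*

*Proof.* Apply Theorem 4 to each of the $a(G_\phi)\le n!$ acyclic orientations. For $d=2$, Lemma 1 gives $d^\nu\le2a(G_\phi)$. Now let the core have $h$ vertices. For growing minimum degree, Lemma 1 gives $h=o(\log a(G_\phi))$, and we use (a). For the other tame classes, (b) takes time $O^*(2^{o(h)})$, and $h\le2\log a(G_\phi)$. ∎

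## 4 Limits for Causal Expressions

We now show that the factor $a(G)$ is as hard to reduce as exhaustive search for circuits. The first step lets a formula run a circuit on its own causal order.

**Lemma 6.** *Let $G$ be a nonempty graph without isolated vertices, and let $C$ be a circuit of size $s$ on $G$. In polynomial time one can construct a causal formula that is satisfiable if and only if $C$ accepts an acyclic orientation. The formula can have any of the following forms:*

*(a) linear, over any fixed $d\ge2$, with core $G$;*

*(b) in the $\mathsf{base}$ fragment, over any fixed $d\ge3$, with core $G$;*

*(c) in the $\mathsf{base}$ fragment, over $d=2$, with $|V(G)|+O(\log s)$ variables.*

*Proof.* Push all negations to the inputs. This gives a monotone circuit of size $O(s)$ with an input for each ordered pair $(U,V)$ of adjacent vertices. That input is true when the edge is directed from $U$ to $V$.

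We associate a term $y_g$ with each input or gate $g$. For the inputs, let
$$y_{(U,V)}=\Pr([U=1]\,V=1).$$
Add $\Pr(V=1)\le0$ for every vertex $V$. Also add $y_{(U,V)}\le1$ for every input, so that all edges appear in the primal graph.

For a gate $g$ with predecessors $g'$ and $g''$, proceed according to the desired form.

- **(a)** Take a new variable $Z_g$ and let $y_g=\Pr(Z_g=1)$. For an OR gate, add $y_g\le y_{g'}+y_{g''}$.
- **(b)** Take a new variable $Z_g$ and let $y_g=\Pr(Z_g=1\vee Z_g=2)$. For an OR gate, add $\Pr(Z_g=1)\le y_{g'}$ and $\Pr(Z_g=2)\le y_{g''}$.
- **(c)** All gates share two variables $Z,Z'$ and a tuple $A$ of $O(\log s)$ address variables. Let $y_g=\Pr([A=g]\,(Z=1\vee Z'=1))$. For an OR gate, add $\Pr([A=g]\,Z=1)\le y_{g'}$ and $\Pr([A=g]\,Z'=1)\le y_{g''}$.

In all forms, an AND gate receives $y_g\le y_{g'}$ and $y_g\le y_{g''}$, and the output receives $y_g\ge1$. The new variables in (a) and (b) are isolated.

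Suppose the formula has a model with order $\prec$. We claim that $y_g>0$ implies that $g$ is true on the induced orientation. If $V\prec U$, intervening on $U$ cannot affect $V$, so $y_{(U,V)}=\Pr(V=1)=0$. This proves the claim for inputs. If $y_g>0$ at an AND gate, both predecessors have positive terms. At an OR gate, at least one does. The claim follows by induction, so $C$ accepts.

Conversely, let $C$ accept an acyclic orientation. Order $V(G)$ topologically and append the new variables, with $A$ before $Z,Z'$. Let a vertex take value $1$ if some earlier vertex has value $1$, and value $0$ otherwise. Without an intervention, all vertices are $0$. Under $[U=1]$, exactly $U$ and the later vertices are $1$. Thus each input term equals the truth value of its input.

In (a), let $Z_g$ be the truth value of $g$. In (b), let $Z_g$ be $0$ if $g$ is false, $1$ if both $g$ and $g'$ are true, and $2$ otherwise. In (c), let $A$ be constant. On address $g$, let $(Z,Z')$ be $(0,0)$, $(1,0)$ or $(0,1)$ in the same three cases. This deterministic model satisfies all inequalities. ∎

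The next lemma turns orientations into arbitrary bit strings. Its proof is a greedy version of the density-squaring argument of Alon et al. [2].

**Lemma 7.** *Let $S\subseteq\mathbb F_2^m$ and $N\ge1$ satisfy $N2^N\le|S|$. A linear map $H:\mathbb F_2^m\to\mathbb F_2^N$ with $H(S)=\mathbb F_2^N$ can be computed in time polynomial in $|S|$ and $m$.*

*Proof.* For a set $R\subseteq\mathbb F_2^j$, let $T$ be its complement and let $\beta=|T|/2^j$. Pass to the quotient by a nonzero vector $v$. The complement of the image of $R$ has density $|T\cap(T+v)|/2^j$. The average of this density over $v\neq0$ is
$$\frac{|T|(|T|-1)}{2^j(2^j-1)}\le\beta^2.$$
A best $v$ is one that occurs least often as a difference of two elements of $R$. It can be found in time polynomial in $|R|$ and $j$ by listing these differences, taking an unlisted nonzero vector if there is one.

Starting from $S$, take $m-N$ such quotients and let $H$ be their composition. The complement of $H(S)$ has density at most
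$$(1-|S|/2^m)^{2^{m-N}}\le e^{-|S|/2^N}\le e^{-N}<2^{-N},$$
so it is empty. ∎

Let $N(G)$ be the largest integer $N$ with $N2^N\le a(G)$. If $G$ has an edge, then $N(G)\ge\log a(G)-\log\log a(G)-1$.

**Theorem 8.** *Consider $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ with fixed $d\ge2$, or $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{causal}}$ with fixed $d\ge3$.*

*(a) Let $G$ be any nonempty graph without isolated vertices. After preprocessing $G$ in time $a(G)^{O(1)}$, each circuit with $N(G)$ inputs can be turned in polynomial time into an equisatisfiable instance with core $G$.*

*(b) Under CSH, there is no explicit sequence and no $\varepsilon>0$ such that instances with core in the sequence are solvable in time $O^*(a(G_\phi)^{1-\varepsilon})$.*

*Proof.* (a) List the acyclic orientations as vectors in $\mathbb F_2^{E(G)}$ and compute $H$ by Lemma 7. A circuit $C$ is satisfiable if and only if $C\circ H$ accepts an acyclic orientation. By Lemma 1, $G$ has $O(N(G))$ vertices, so $C\circ H$ has polynomial size. Apply Lemma 6.

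(b) Suppose such an algorithm exists for $(G_r)$, and let $C$ have $M$ inputs, with $M$ large. Choose $r=\lfloor\eta M\rfloor$ for a small constant $\eta>0$. Then computing and preprocessing $G_r$ takes time at most $2^{M/2}$. Moreover, $N=N(G_r)$ satisfies $\delta M\le N\le M$ for a constant $\delta>0$.

For every assignment to the last $M-N$ inputs of $C$, apply (a) and run the algorithm. Since $a(G_r)<(N+1)2^{N+1}$, the total time is
$$O^*\big(2^{M/2}+2^{M-N}\,2^{(1-\varepsilon)N}\big)\le O^*\big(2^{M/2}+2^{(1-\varepsilon\delta)M}\big).$$
This contradicts CSH. ∎

If all variables are counted, including the auxiliary ones, even a much smaller saving over $n!$ has strong consequences.

**Theorem 9.** *Consider $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{causal}}$ with $d=2$, and let $0<\varepsilon<1$. An $O^*((n!)^{1-\varepsilon})$ algorithm would decide satisfiability of polynomial-size circuits in time $2^{(1-\varepsilon+o(1))N}$. An $O^*(n!/2^{n^\varepsilon})$ algorithm would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

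*Proof.* Let $C$ have $N$ inputs and size at most $N^c$. Let $h$ be minimal with $h!\ge2^N$, so $\sqrt N\le h\le N+1$ and $h!<h2^N$. Acyclic orientations of $K_h$ are permutations. Their lexicographic rank modulo $2^N$ is computable by a polynomial-size circuit and takes every $N$-bit value.

Compose $C$ with this circuit and apply Lemma 6(c). The result has polynomial size and $n=h+O_c(\log N)$ variables, so $n!\le2^{N+O_c(\log^2N)}$. This gives the first claim. The second algorithm decides $C$ in time $2^{N-N^{\varepsilon/2}+O_c(\log^2N)}$, and Williams' theorem applies. ∎

We turn to the converse. Using one circuit input per edge would be too wasteful, since $2^{|E(G)|}$ can far exceed $a(G)$. Lemma 7 does not help either, as we have no efficient way to list the acyclic preimages under $H$.

**Lemma 10.** *If CSH fails, there is $\delta>0$ with the following property. Given any graph $G$ and a circuit $C$ on $G$, one can decide in time $O^*(a(G)^{1-\delta})$ whether $C$ accepts an acyclic orientation.*

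*Proof.* Suppose circuits can be decided in time $O^*(2^{(1-\varepsilon)N})$, where $0<\varepsilon<1$. Delete isolated vertices, and let $h$ vertices remain. Put $a=a(G)$ and $L=\sum_v\lceil\log(\deg v+1)\rceil$.

An acyclic orientation can be recovered from its in-degrees. Repeatedly take a vertex of in-degree zero, direct its remaining edges outwards, delete it, and decrement the in-degrees of its neighbors. Together with Lemma 1, this gives
$$\log a\le L\le\log a+3h.$$

*Case 1: $L\ge6h/\varepsilon$.* Build a circuit with $L$ inputs that decodes an in-degree vector, rejects if decoding fails, and otherwise evaluates $C$. We have $\log a\ge(1-\varepsilon/2)L$, and hence $(1-\varepsilon)L\le(1-\varepsilon/2)\log a$. One call to the assumed algorithm suffices.

*Case 2: $L<6h/\varepsilon$.* Define the constants
$$\Delta=\lceil2^{12/\varepsilon}\rceil,\qquad b=\lceil(2\Delta+1)/\varepsilon\rceil.$$
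At least $h/2$ vertices have degree at most $\Delta$. Among them, greedily find an independent set $I$ of size at least $h/(2\Delta+2)$. Choose $t=\lfloor|I|/(2^b-1)\rfloor$ disjoint groups of $2^b-1$ vertices of $I$. If $t=0$, then $h$ is bounded and we use brute force. Otherwise $t=\Omega(h)=\Omega(\log a)$, with constants depending only on $\varepsilon$.

Label the vertices of each group bijectively by the nonzero vectors of $\mathbb F_2^b$. The *syndrome* of an orientation is the element of $(\mathbb F_2^b)^t$ that records, for each group, the sum of the labels of its sources. Let $R$ be the set of acyclic orientations with syndrome zero. We use $R$ as a covering code, in the spirit of Dantsin et al. [4].

To *toggle* $v\in I$, make it a sink if it is a source, and make it a source otherwise. This preserves acyclicity, because afterwards no cycle passes through $v$ and all other edges are unchanged. It changes whether $v$ is a source, because $v$ is not isolated. It affects no other vertex of $I$, because $I$ is independent.

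For $z\in(\mathbb F_2^b)^t$, let $\pi_z$ toggle the vertex labeled $z_j$ in each group $j$ with $z_j\ne0$. Then $\pi_z$ adds $z$ to the syndrome. An orientation $O$ can be recovered from $\pi_z(O)$, $z$, and at most $\Delta t$ bits giving the old directions at the toggled vertices. We need three properties of $R$.

1. *$R$ is small.* The map $(O,z)\mapsto\pi_z(O)$ on $R\times(\mathbb F_2^b)^t$ is at most $2^{\Delta t}$-to-one, since $z$ is the syndrome of the image. Hence $|R|\le a\,2^{(\Delta-b)t}$.
2. *$R$ covers all acyclic orientations.* If $O$ has syndrome $z$, then $\pi_z(O)\in R$. So $O$ is described by a member of $R$ and $(b+\Delta)t$ further bits.
3. *$R$ can be listed with polynomial delay.* Orient the edges at one group at a time. Keep those choices that create no cycle and give that group sum zero. There are constantly many choices, and making all vertices of the group sinks is always valid. Then branch on the remaining edges. No branch reaches a dead end.

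For each member of $R$, build a circuit with $(b+\Delta)t$ inputs that reconstructs an orientation as in property 2, checks acyclicity, and evaluates $C$. Up to polynomial factors, deciding all these circuits takes time
$$a\,2^{(\Delta-b)t}\,2^{(1-\varepsilon)(b+\Delta)t}=a\,2^{(2\Delta-\varepsilon(b+\Delta))t}\le a\,2^{-t}.$$
Since $t=\Omega(\log a)$, the lemma follows. ∎

**Theorem 11.** *For $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ with fixed $d\ge2$, or $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{causal}}$ with fixed $d\ge3$, the following are equivalent.*

*(i) CSH fails.*

*(ii) Every tame class of cores admits time $O^*(a(G_\phi)^{1-\varepsilon})$ for some $\varepsilon>0$.*

*(iii) Some explicit sequence of cores admits time $O^*(a(G_\phi)^{1-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* Assume (i). By Corollary 5, testing one orientation takes time $T=O^*(a(G_\phi)^{o(1)})$. The standard simulation of algorithms by circuits turns this test, with $\phi$ hard-wired, into a circuit on the core in time $T^{O(1)}$. Lemma 10 then decides $\phi$ in time $O^*(a(G_\phi)^{1-\delta+o(1)})$, which gives (ii).

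Matchings are both tame and explicit, so (ii) implies (iii). Theorem 8 shows that (iii) implies (i). ∎

**Corollary 12.** *Fix $k\ge1$ and $d\ge2$. On formulas of primal treewidth at most $k$ with $h$ non-isolated variables, $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{causal}}$ is solvable in time $O^*((k+1)^h)$. It is solvable in time $O^*((k+1-\varepsilon)^h)$ for some $\varepsilon>0$ if and only if CSH fails.*

*Proof.* Adding a vertex whose neighborhood is a clique of size $j$ multiplies $a$ by exactly $j+1$. A graph of treewidth at most $k$ is a spanning subgraph of one built by such steps with $j\le k$. Hence $a(G_\phi)\le(k+1)^h$, and Theorem 4(b) gives the running time. If CSH fails, Theorem 11 lowers the base.

Conversely, the $k$-th powers of paths have treewidth $k$ and exactly $k!\,(k+1)^{h-k}$ acyclic orientations for $h>k$. They form an explicit sequence, so a smaller base refutes CSH by Theorem 8. ∎

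## 5 Limits for Counterfactual Expressions

Theorem 4(a) relies on each term having a single intervention. A counterfactual term can instead inspect many values of the same structural function. This makes the double-exponential size of the programs in [7] hard to avoid.

**Theorem 13.**

*(a) $\mathrm{SAT}^{\mathsf{base}}_{\mathsf{counterfact}}$ is NP-hard for $n=2$ and unbounded $d$.*

*(b) For $d=2$, $\mathrm{SAT}^{\mathsf{lin}}_{\mathsf{counterfact}}$ is solvable in time $O^*(n!\,2^{2^n})$. It is solvable in time $O^*(2^{(1-\varepsilon)2^n})$ for some $\varepsilon>0$ if and only if Formula Satisfiability admits an exponential speed-up. The same holds for the $\mathsf{base}$ fragment.*

*Proof.* Call events $e_1,\dots,e_N$ *free* if deterministic models realize all $2^N$ combinations of their truth values. For free events, a Boolean formula $\Psi$ is satisfiable if and only if the single inequality $\Pr(\Psi(e_1,\dots,e_N))\ge1$ has a model.

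(a) The $d$ events $[X=i]\,Y=1$ are free, as $Y$ may be any function of $X$.

(b) For a fixed order $V_1\prec\dots\prec V_n$, a deterministic model consists of $N=2^n-1$ bits $f_{V_i}(v)$, where $v\in\{0,1\}^{i-1}$. Enumerating all such models implements the oracle of Lemma 3 and gives the upper bound.

The $N$ events $[(V_1,\dots,V_{i-1})=v]\,V_i=1$ read these bits and are therefore free. Given a Boolean formula with $M$ variables, choose the largest $n$ with $N\le M$, so that $N\ge M/2$. Enumerate the assignments to $M-N$ variables and replace the others by these events. An $O^*(2^{(1-\varepsilon)2^n})$ algorithm for the $\mathsf{base}$ fragment now decides the Boolean formula in time $O^*(2^{(1-\varepsilon/2)M})$.

Conversely, suppose Formula Satisfiability is decidable in time $O^*(2^{(1-\varepsilon)N})$, and fix an order. The value of a variable under an intervention is computed from the $N$ bits by a decision tree of depth at most $n$. The truth of each term is thus a Boolean formula of size $2^{O(n)}|\phi|$.

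Comparing a weighted sum of bits with a threshold has polynomial-size formulas, constructible in polynomial time, because iterated addition is in uniform $\mathsf{NC}^1$. After clearing denominators, binary search on the threshold finds the maximum weight. Fixing the $N$ bits one at a time finds a maximizer. This implements the oracle of Lemma 3. Over all orders, the time is $O^*(n!\,2^{O(n)}\,2^{(1-\varepsilon)N})$, and $n!\,2^{O(n)}=2^{o(N)}$. ∎

## 6 Concluding Remarks

For fixed domains and explicit tame sequences of cores, linear interventional satisfiability has complexity $a(G)^{1\pm o(1)}$, up to polynomial factors, exactly when CSH holds. Three questions remain.

- **Sparse Graphs of Large Treewidth.** On bounded-degree expanders with $d=2$, our bounds place the exponent of $a(G)$ between $1$ (under CSH) and $2$. Closing this gap requires understanding the cost of testing one orientation.
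- **Isolated Variables.** Lemma 6 stores gate values in isolated variables, following the classical simulation of computation by linear programs [5]. These variables are cheap for our algorithms, but Theorem 8 relies on them. Does forbidding them allow faster algorithms on sparse graphs?
- **Background Knowledge.** If some edge directions are prescribed, Theorem 4 needs to be applied only to their acyclic extensions. Toggling may violate the prescribed directions, and we do not know whether Lemma 10 extends to this setting.

## References

1. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.
2. N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, G. Tardos. Linear hash functions. *J. ACM* 46, 1999.
3. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.
4. E. Dantsin et al. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theor. Comput. Sci.* 289, 2002.
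5. D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.* 8, 1979.
6. R. Fagin, J. Y. Halpern, N. Megiddo. A logic for reasoning about probabilities. *Inf. Comput.* 87, 1990.
7. R. Ganian, M. Gründel, S. Wietheger. Gateways to tractability for satisfiability in Pearl's Causal Hierarchy. arXiv:2511.08091, 2025.
8. G. Georgakopoulos, D. Kavvadias, C. H. Papadimitriou. Probabilistic satisfiability. *J. Complexity* 4, 1988.
9. W. Goddard, C. Kenyon, V. King, L. J. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput.* 22, 1993.
10. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
11. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
12. K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.
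13. E. J. Kim, D. Gonçalves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.
14. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. FOCS 2021.
15. M. Lampis. Circuits and backdoors: five shades of the SETH. arXiv preprint, 2024.
16. D. Marx. Can you beat treewidth? *Theory Comput.* 6, 2010.
17. M. Mossé, D. Ibeling, T. Icard. Is causal reasoning harder than probabilistic reasoning? *Rev. Symb. Log.* 17, 2024.
18. J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
19. E. Rossetto, A. Antonucci. Partial identification under causal orders by linear programming. arXiv:2608.24427, 2026.
20. R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.* 42, 2013.
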